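\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Square-Root Lower Bound for Quadratic Discrimination with Inexact Riemannian Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talwar, Kupinski and Jalilzadeh proved that Riemannian gradient descent keeps its $\mathcal O(1/K)$ stationarity rate under a relative gradient error $\delta<1$. They used it to maximize the Jeffreys divergence over $p$ linear channels of an $n$-pixel image. We show that this robustness does not extend to finding the optimal channels, for any algorithm. Take two centered Gaussian classes with covariances $I$ and $\Sigma\succ I$, where $\Sigma$ has bounded spectrum and a fixed eigenvalue gap. Against worst-case errors, which may depend on earlier queries, a randomized algorithm with $K\ge1$ inexact gradients and $V$ exact objective values needs $pK(K+V)=\Omega(\delta^2n)$. Below this budget its channels can have an AUC of at most $51\%$ when the optimal ones reach $99\%$. For one channel the cost therefore rises from $\mathcal O(\log n)$ calls to $\Omega(\delta\sqrt n)$. This is nearly sharp for small errors: for every $\tau>0$ and $\delta\le\delta_0(\tau)$, we give a one-channel algorithm with $\mathcal O((1+\delta\sqrt n)^{1+\tau}\log n)$ calls.
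\end{abstract}

\section{Introduction}

A channelized quadratic observer classifies an image $g\in\R^n$ from a few linear features $Tg$, where $T$ is a $p\times n$ matrix and $p\ll n$. Kupinski and Clarkson \cite{KC} choose $T$ by maximizing the Jeffreys divergence $J(T)$ between the two channelized classes. Only the row space of $T$ matters, so the problem is
\begin{equation}\label{eq:problem}
\max_{T\in\mathrm{Gr}(p,n)}J(T).
\end{equation}
For Gaussian classes with equal means, the solution is the Fukunaga--Koontz subspace \cite{FK}.

In imaging, the gradient of $J$ is rarely known exactly. Talwar, Kupinski and Jalilzadeh \cite{TKJ} therefore introduced Riemannian Inexact Gradient Descent (RiGD), along with a line search variant (RiGD-LS) that also uses exact objective values. Suppose that every gradient error is at most a fraction $\delta<1$ of the true gradient. Then the smallest squared gradient norm among $K$ iterates of either method is $\mathcal O(1/K)$, and $\delta$ affects only the constant. Their experiments suggest something stronger, namely that the channels obtained detect almost as well as the Fukunaga--Koontz channels.

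We ask whether this stronger property can be guaranteed, by RiGD or by any other method with the same information. We consider the most favorable instances of \eqref{eq:problem}, with well-conditioned covariances and a constant eigenvalue gap. With exact gradients, the power method finds the best single channel in $\mathcal O(\log n)$ calls. We prove that with any fixed relative error the number of calls is at least of order $\sqrt n$. We also prove that $1/2$ is the correct exponent in the limit of small error.

The relative error condition is what makes the question delicate. An absolute error of fixed size can simply hide the best channel. A relative error must vanish at every eigenvector, and an algorithm can look for approximate eigenvectors in order to force accurate answers. Our two bounds measure how much this strategy gains.

\subsection{Related work}

With exact matrix--vector products and a constant gap, $\mathcal O(\log n)$ products find a leading eigenvector from a random start \cite{KW}. Simchowitz, El Alaoui and Recht \cite{SER} showed that the logarithm is necessary. Hardt and Price \cite{HP} proved that the power method tolerates small noise whose component along the leading eigenvector is $\mathcal O(n^{-1/2})$. Errors proportional to the residual arise in preconditioned inverse iteration. The analysis of Knyazev and Neymeyr \cite{KN} gives convergence to the extreme eigenvalue once the Rayleigh quotient has passed the second one. These results do not determine the cost of reaching that region when $\delta\gg n^{-1/2}$.

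Recent lower bounds for inexact gradients concern other quantities. Vasin and Gasnikov \cite{VG} show that a relative error worsens the dependence on the condition number, for linear-span methods on strongly convex quadratics. Shyam and Bullins \cite{SB} study stationarity with stochastic derivatives of bounded bias. Our bound is polynomial in the dimension at fixed conditioning and fixed accuracy. It holds for the objective \eqref{eq:problem} itself and for all randomized algorithms, even when exact values are available. We know of no earlier lower bound for this problem beyond the logarithmic one.

Several of our tools come from elsewhere. Rotation invariance is used to confine an adaptive algorithm to a block Krylov space in Chewi et al.\ \cite{Chewi}. We apply that idea to a Krylov space that has been altered on the optimal subspace. Our algorithm uses iterative refinement, one Krylov sequence for many shifts \cite{FG}, and random superposition of right-hand sides \cite{HCH}. It removes bias with random directional derivatives, in the manner of \cite{SEGA}.

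\subsection{Contribution}

Our results concern centered Gaussian classes with covariances $I$ and $\Sigma\succ I$, where $\Sigma$ has bounded spectrum and a fixed gap (Assumption~\ref{as:cov}). The relative errors are worst-case (Assumption~\ref{as:oracle}).
\begin{itemize}
\item \textbf{Lower Bound:} Suppose a randomized algorithm makes $K\ge1$ gradient calls and $V$ value calls, with $pK(K+V)\le c\delta^2n$ for a small constant $c$. Then on some instance its output is nearly orthogonal to the optimal subspace with probability at least $0.9$ (Theorem~\ref{th:lower}).
\item \textbf{Detection Performance:} For fixed $p$ and suitable spectral bounds, such an output has an area under the ROC curve (AUC) of at most $0.51$, while the optimal channels have at least $0.99$ (Corollary~\ref{cor:auc}).
\item \textbf{Nearly Matching Algorithm:} For $p=1$, any $\tau>0$ and $\delta\le\delta_0(\tau)$, a total of $\mathcal O((1+\delta\sqrt n)^{1+\tau}\log n)$ calls suffices. For $p=1$ and every $\delta<1$, the product $K(K+V)$ can be made $\mathcal O((1+\delta^2n)\log^2n)$ (Theorem~\ref{th:upper}).
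\end{itemize}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} develops the algorithm.

\section{Mathematical preliminaries}\label{sec:prelim}

We represent a point of $\mathrm{Gr}(p,n)$, $p<n$, by a matrix $T\in\R^{p\times n}$ with $TT^\top=I$. Tangent vectors at $T$ are matrices $\Delta$ with $\Delta T^\top=0$, measured in the Frobenius norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

The two classes are $N(0,I)$ and $N(0,\Sigma)$. Put $C=T\Sigma T^\top$ and $\phi(t)=t+t^{-1}-2$. In the normalization of \cite{TKJ}, $J$ is twice the sum of the two Kullback--Leibler divergences, so
\begin{equation}\label{eq:J}
J(T)=\tr\phi(C),\qquad \grad J(T)=2\phi'(C)\,T\Sigma\,(I-T^\top T).
\end{equation}
The function $\phi$ is strictly increasing and $1$-Lipschitz on $[1,\infty)$.

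We use one fact about random matrices \cite[Theorem II.13]{DS}. If $G$ is an $a\times b$ matrix of independent standard normal entries and $a\ge b$, then for $t>0$ each of the events
\begin{equation}\label{eq:gauss}
\|G\|>\sqrt a+\sqrt b+t,\qquad \sigma_{\min}(G)<\sqrt a-\sqrt b-t
\end{equation}
has probability at most $e^{-t^2/2}$.

\subsection{Assumptions}

Fix constants $1<\alpha<\beta<\Lambda$. The algorithm knows these constants and $\delta$, but not $\Sigma$.

\begin{assumption}[Spectral Gap]\label{as:cov}
The $p$ largest eigenvalues of $\Sigma$ lie in $[\Lambda,2\Lambda]$, and the others lie in $[\alpha,\beta]$.
\end{assumption}

By eigenvalue interlacing, the maximizer $T_*$ of $J$ spans the top $p$ eigenvectors, and $J(T_*)\ge p\phi(\Lambda)$.

\begin{assumption}[Oracle]\label{as:oracle}
A value call at $T$ returns $J(T)$ exactly. A gradient call at $T$ returns a tangent vector $\Delta$ with
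\[
\|\Delta-\grad J(T)\|_F\le\delta\,\|\grad J(T)\|_F .
\]
The answer may depend on $\Sigma$ and on the calls made so far, but not on random choices that the algorithm has yet to make.
\end{assumption}

This is the information used by RiGD-LS under the relative error condition of \cite{TKJ}. We allow calls at arbitrary points and arbitrary computation between calls.

\section{Lower Bound on the Grassmannian}\label{sec:lower}

With exact products, an algorithm can apply a polynomial that is small on $[\alpha,\beta]$ and large at $\Lambda$. Our oracle lets it apply any polynomial correctly on the lower eigenspaces. On the optimal subspace, however, the value of the polynomial is replaced by its average over the lower spectrum. We show that this replacement is a small relative error at every point that the algorithm can reach.

\subsection{Construction of the Hard Instance}

For an integer $m\ge2$ and $1\le l\le m$, set
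\[
\lambda_l=2\cos\frac{l\pi}{m+1},\qquad \omega_l=\frac2{m+1}\sin^2\frac{l\pi}{m+1}.
\]
For a real polynomial $q$, let $\omega(q)=\sum_l\omega_lq(\lambda_l)$. The $\lambda_l$ are the eigenvalues of the adjacency matrix $W$ of the path on $m$ vertices, and $\omega(q)=e_1^\top q(W)e_1$. In particular $\sum_l\omega_l=1$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\omega(q)^2\le\omega(q^2)\le\frac2m\sum_lq(\lambda_l)^2 .
\end{equation}

\begin{lemma}\label{lem:poly}
If $\deg q\le m-2$, then for every $\lambda\in\R$,
\[
\omega(q)^2\le2\sum_l(\lambda_l-\lambda)^2q(\lambda_l)^2 .
\]
\end{lemma}

\begin{proof}
The vector $u=q(W)e_1$ has $u_1=\omega(q)$ and $u_m=0$. Choose $\zeta\in\mathbb C$ with $|\zeta|\le1$ and $\zeta+\zeta^{-1}=\lambda$, and put $y=(\zeta,\zeta^2,\dots,\zeta^m)^\top$. The first coordinate of $(W-\lambda)y$ is $-1$, and coordinates $2,\dots,m-1$ vanish. Hence $y^\top(W-\lambda)u=-\omega(q)$. By Cauchy--Schwarz,
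\[
\omega(q)^2\le m\|(W-\lambda)u\|^2=m\sum_l\omega_l(\lambda_l-\lambda)^2q(\lambda_l)^2 .
\]
The claim follows from $\omega_l\le2/m$.
\end{proof}

Split the coordinates as $\R^n=H\oplus E_1\oplus\dots\oplus E_m$, with $\dim H=p$ and $\dim E_l\ge d:=\lfloor(n-p)/m\rfloor$. Let $A_0$ act as $\lambda_l$ on $E_l$ and as $\mu$ on $H$, where
\[
\mu=\frac{4\Lambda-2\alpha-2\beta}{\beta-\alpha}>2,\qquad\text{and set}\qquad
\Sigma_0=\frac{\alpha+\beta}2I+\frac{\beta-\alpha}4A_0 .
\]
Then $\Sigma_0$ satisfies Assumption~\ref{as:cov} and equals $\Lambda$ on $H$.

For a polynomial $q$, let $q^\flat$ be the matrix that acts as $q(\lambda_l)$ on $E_l$ and as $\omega(q)$ on $H$. It differs from $q(A_0)$ only on $H$, and $1^\flat=I$. Given vectors $g_1,\dots,g_b\in\R^n$, called \emph{generators}, and polynomials $\mathbf q=(q_1,\dots,q_b)$ in a variable $t$, define
\[
\Phi(\mathbf q)=\sum_{i=1}^bq_i^\flat g_i .
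\]
The oracle will report $\Phi(t\mathbf q)$ in place of $A_0\Phi(\mathbf q)$.

\begin{lemma}\label{lem:good}
Suppose $b\ge\max\{p,m\}$ and $d\ge200b$, and let the generators be independent standard Gaussian vectors. With probability at least $0.9$, the following hold simultaneously for all $\mathbf q$, where $x=\Phi(\mathbf q)$.
\begin{itemize}
\item[(i)] The projection of $x$ onto $H$ has squared norm at most $(100b/d)\|x\|^2$.
\item[(ii)] If every $q_i$ has degree at most $m-2$, then for all $\lambda\in[-2,\mu]$,
\[
\|\Phi(t\mathbf q)-A_0x\|\le20(\mu+2)\sqrt{b/d}\;\|(A_0-\lambda)x\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $G_H,G_1,\dots,G_m$ be the row blocks of $[g_1\cdots g_b]$. The components of $x$ are $G_H\omega(\mathbf q)$ in $H$ and $G_l\mathbf q(\lambda_l)$ in $E_l$, where $\omega$ is applied entrywise. By \eqref{eq:gauss}, the bounds
\[
\|G_H\|\le5\sqrt b,\qquad \sigma_{\min}(G_l)\ge\sqrt d/2\quad(1\le l\le m)
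\]
fail with probability at most $e^{-9/2}+me^{-d/32}<0.1$. Assume that they hold.

(i) By \eqref{eq:jensen} and $m\ge2$, we have $\|G_H\omega(\mathbf q)\|^2\le25b\sum_l\|\mathbf q(\lambda_l)\|^2$. On the other hand, $\|x\|^2\ge(d/4)\sum_l\|\mathbf q(\lambda_l)\|^2$.

(ii) Put $S^2=\sum_l(\lambda_l-\lambda)^2\|\mathbf q(\lambda_l)\|^2$, so that $\|(A_0-\lambda)x\|\ge\sqrt d\,S/2$. The difference $\Phi(t\mathbf q)-A_0x$ lies in $H$ and equals
\[
G_H\big[\omega((t-\lambda)\mathbf q)-(\mu-\lambda)\,\omega(\mathbf q)\big].
\]
We have $\|\omega((t-\lambda)\mathbf q)\|\le S$ by \eqref{eq:jensen}, and $\|\omega(\mathbf q)\|\le\sqrt2S$ by Lemma~\ref{lem:poly}. The difference therefore has norm at most $5\sqrt b\,(1+\sqrt2(\mu+2))S\le10(\mu+2)\sqrt b\,S$.
\end{proof}

\subsection{Complexity Analysis}

We now rotate the instance at random. Every new direction that the algorithm tries can then be treated as one more Gaussian generator.

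\begin{theorem}\label{th:lower}
For every $\varepsilon\in(0,1)$ there is $c=c(\alpha,\beta,\Lambda,\varepsilon)>0$ with the following property. Let $\delta\in(0,1)$, and let the integers $p,K\ge1$ and $V\ge0$ satisfy
\begin{equation}\label{eq:budget}
pK(K+V)\le c\,\delta^2n .
\end{equation}
For every randomized algorithm with at most $K$ gradient calls and $V$ value calls, there are a covariance and an oracle satisfying Assumptions~\ref{as:cov} and~\ref{as:oracle} such that, with probability at least $0.9$, the output $\widehat T$ obeys
\[
\|\widehat TT_*^\top\|^2\le\varepsilon
\qquad\text{and}\qquad
J(\widehat T)\le p\,\phi(\beta+\varepsilon\Lambda).
\]
For this covariance, $J(T_*)=p\,\phi(\Lambda)$.
\end{theorem}

\begin{proof}
Treat the output as one more value call. Set $m=K+1$ and $b=p(K+V+1)$. Since $bm\le4pK(K+V)$, a sufficiently small $c$ in \eqref{eq:budget} ensures
\begin{equation}\label{eq:d}
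d\ge b\cdot\max\big\{200/\varepsilon,\ 400(\mu+2)^2/\delta^2\big\}.
\end{equation}
Let $\Sigma=U\Sigma_0U^\top$, where $U$ is a Haar-distributed orthogonal matrix.

\emph{An auxiliary oracle.} The oracle keeps a list of generators, initially empty. After $k$ gradient calls, let
\[
\mathcal S=\operatorname{span}\{q^\flat g:\ g\text{ is in the list},\ \deg q\le k\}.
\]
At a call of either type, it processes the rows $x$ of $T$ one at a time. If $U^\top x\in\mathcal S$, it does nothing. Otherwise, let $y$ be the unit vector along the component of $U^\top x$ orthogonal to $\mathcal S$. The oracle appends the generator
\[
g=\chi y+\gamma .
\]
Here $\gamma$ is a standard Gaussian vector in $\mathcal S$, and $\chi$ is a chi variable with $n-\dim\mathcal S$ degrees of freedom. Both are drawn independently. Since $1^\flat=I$, the enlarged $\mathcal S$ contains $U^\top x$. At most $b$ generators are ever created, and $\dim\mathcal S\le bm<n$.

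A value call is answered exactly. For a gradient call we may assume that $C=T\Sigma T^\top$ is diagonal, because the oracle can rotate the rows of $T$ and rotate its answer back. For each row $x_j$, write $U^\top x_j=\Phi(\mathbf q_j)$, using the current generators and degrees at most $k\le m-2$. Let $Y$ be the matrix with rows
\[
\frac{\alpha+\beta}2x_j+\frac{\beta-\alpha}4U\Phi(t\mathbf q_j).
\]
The oracle returns the tangent vector $\Delta=2\phi'(C)Y(I-T^\top T)$ and increases $k$ by one.

\emph{The generators are independent standard Gaussians.} Let the \emph{record} consist of the algorithm's random seed, all variables $y,\chi,\gamma$ so far, and the restriction of $U$ to the current $\mathcal S$. Every answer is a function of the updated record. Indeed, $U^\top x_j$ is known, so $C$ and $J(T)$ are known, and $\Phi(t\mathbf q_j)$ belongs to $\mathcal S$ once $k$ has been increased. Thus the next call is also a function of the record.

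We claim that, given the record, $U$ is uniform among the orthogonal matrices with the recorded restriction. This holds initially. Suppose it holds when a row $x\notin U\mathcal S$ is processed. The component of $x$ orthogonal to $U\mathcal S$ is determined by the record. Hence $y$ is conditionally uniform on the unit sphere of $\mathcal S^\perp$, and recording $y$ amounts to recording $U$ on $\mathcal S+\R y$. Every other disclosure about $U$ is its restriction to a subspace that the record already determines. Both operations preserve conditional uniformity, which proves the claim.

It follows that each new generator $g=\chi y+\gamma$ has law $N(0,I_n)$ given the preceding record. After padding the final list with independent Gaussian vectors, we obtain $b$ independent standard Gaussian generators. The event of Lemma~\ref{lem:good} therefore has probability at least $0.9$.

\emph{On this event all answers are admissible.} Let $c_j$ be the diagonal entries of $C$. By \eqref{eq:J}, row $j$ of the true gradient is $2\phi'(c_j)(\Sigma x_j-c_jx_j)^\top$. Its norm is
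\[
2\phi'(c_j)\,\frac{\beta-\alpha}4\,\|(A_0-\lambda)\Phi(\mathbf q_j)\|,
\]
where $\lambda\in[-2,\mu]$ is the Rayleigh quotient of $A_0$ at $\Phi(\mathbf q_j)$. The error in that row has norm at most
\[
2\phi'(c_j)\,\frac{\beta-\alpha}4\,\|\Phi(t\mathbf q_j)-A_0\Phi(\mathbf q_j)\| .
\]
By Lemma~\ref{lem:good}(ii) and \eqref{eq:d}, the second quantity is at most $\delta$ times the first. Summing squares over the rows gives the inequality in Assumption~\ref{as:oracle}.

\emph{On this event the output is poor.} The row space of $\widehat T$ lies in $U\mathcal S$, and the row space of $T_*$ is $UH$. Lemma~\ref{lem:good}(i) and \eqref{eq:d} give $\|\widehat TT_*^\top\|^2\le\varepsilon$. Consequently $I\prec\widehat T\Sigma\widehat T^\top\preceq(\beta+\varepsilon\Lambda)I$, which gives the bound on $J(\widehat T)$.

Finally, the actual oracle follows the auxiliary one until an answer would be inadmissible, and from that call on it returns exact gradients. It always satisfies Assumption~\ref{as:oracle}, and the two runs coincide on the event above. By averaging, some fixed $U$ and some fixed seed for the oracle give the stated probability over the algorithm's seed alone.
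\end{proof}

\subsection{Detection Performance}

Write $\mathrm{AUC}(T)$ for the AUC of the likelihood ratio test on the channelized data.

\begin{corollary}\label{cor:auc}
For every $p$ there are constants $1<\alpha<\beta<\Lambda$ and $c>0$ such that, under \eqref{eq:budget}, the instance in Theorem~\ref{th:lower} has $\mathrm{AUC}(T_*)\ge0.99$, while $\mathrm{AUC}(\widehat T)\le0.51$ with probability at least $0.9$.
\end{corollary}

\begin{proof}
The square of one optimal feature has AUC $\Pr(\sqrt\Lambda|Z_2|>|Z_1|)=\frac2\pi\arctan\sqrt\Lambda$, where $Z_1,Z_2$ are independent standard normals. This exceeds $0.99$ for large $\Lambda$, and the likelihood ratio test does at least as well.

Any AUC is at most $1/2$ plus the total variation distance between the classes. One of the two Kullback--Leibler divergences is at most $J/4$, so Pinsker's inequality gives
\[
\mathrm{AUC}(\widehat T)\le\tfrac12+\sqrt{J(\widehat T)/8}\le\tfrac12+\sqrt{p/8}\,(\beta-1+\varepsilon\Lambda).
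\]
Now choose $\beta-1$ and $\varepsilon$ small, and any $\alpha\in(1,\beta)$.
\end{proof}

\section{Algorithm Design and Matching Guarantees}\label{sec:upper}

Throughout this section $p=1$ and $A=\Sigma/(2\Lambda)$, so that $0\preceq A\preceq I$. A value call at a unit vector $x$ determines $\rho=x^\top Ax$, because $\phi$ is injective on $(1,\infty)$. By \eqref{eq:J}, a gradient call then gives $Ax-\rho x$ with relative error $\delta$. The number $\rho$ minimizes $\|(A-\lambda)x\|$ over real $\lambda$. Treating real and imaginary parts separately, we can therefore compute for any $x\in\mathbb C^n$ a vector $\widehat{Ax}$ with
\begin{equation}\label{eq:rough}
\|\widehat{Ax}-Ax\|\le\delta\|(A-z)x\|\qquad\text{for all }z\in\mathbb C .
\end{equation}
We call this a \emph{rough product}. It costs at most two calls of each type.

The plan is to write a unit vector as a sum of $N$ approximate eigenvectors, whose residual norms add up to $\mathcal O(N^{-1/2})$. Applying \eqref{eq:rough} to each piece reduces the error from $\delta$ to $\mathcal O(\delta/\sqrt N)$. Computing the pieces by separate polynomial filters would take about $N^2$ products. We show that $N^{1+\tau}$ rough products are enough.

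For a tuple $x=(x_0,\dots,x_{N-1})$ of vectors, put $\|x\|^2=\sum_j\|x_j\|^2$. For a random vector or tuple, put $\|x\|_*=(\E\|x\|^2)^{1/2}$. Every subroutine uses fresh randomness. Its guarantee therefore holds conditionally on the past, and extends to random inputs measured in $\|\cdot\|_*$. With $\ii=\sqrt{-1}$, define
\[
(D_Nx)_j=(NA-j-\ii)x_j,\qquad P_{N,j}=\big((NA-j)^2+I\big)^{-1}.
\]
We will use
\begin{equation}\label{eq:five}
\sum_{j\in\mathbb Z}\frac1{1+(u-j)^2}\le1+\pi<5\qquad(u\in\R).
\end{equation}
In an eigenbasis of $A$, this bound and Cauchy--Schwarz give
\begin{equation}\label{eq:frame}
\tfrac12I\preceq\sum_{j=0}^{N-1}P_{N,j}\preceq5I,\qquad
\Big\|\sum_jx_j\Big\|\le\sqrt5\,\|D_Nx\|,\qquad \|x\|\le\|D_Nx\| .
\end{equation}
The lower bound holds because every $u\in[0,N]$ is within distance $1$ of some $j\in\{0,\dots,N-1\}$.

In the next two lemmas $\tau\in(0,1)$ is fixed, $M=2^k$ is sufficiently large in terms of $\tau$, $\delta\le M^{-3}/12$, and $N$ is a power of $M$.

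\subsection{Solving Many Shifted Systems}

\begin{lemma}\label{lem:solve}
Given a tuple $b$, one can compute a tuple $x$ with $\|D_Nx-b\|_*\le M^{-3}\|b\|$ using at most $M^\tau N^{1+\tau}$ rough products.
\end{lemma}

\begin{proof}
Say that a solver has accuracy $\eta$ if $\|D_Nx-b\|_*\le\eta\|b\|$ for every $b$.

\emph{Step 1: accuracy $1/2$ is enough.} Start from $x=0$. Estimate the residual $r=b-D_Nx$ with $N$ rough products. By \eqref{eq:rough}, the error is at most $\delta(\|b\|+\|r\|)$. Apply a solver of accuracy $1/2$ to the estimate, and add the result to $x$. The new residual satisfies
\[
\|r^+\|_*\le\tfrac12\|r\|_*+\tfrac32\delta(\|b\|+\|r\|_*)\le\tfrac34\|r\|_*+\tfrac32\delta\|b\| .
\]
After $s$ rounds the accuracy is $(3/4)^s+6\delta$, so $\mathcal O(k)$ rounds give accuracy $M^{-3}$.

For $N=1$, the choice $x=b/(\frac12-\ii)$ has accuracy $1/2$ and needs no products. It remains to pass from $N$ to $MN$. Let $B$ be the Hermitian operator on $N$-tuples given by $(Bx)_j=(NA-j)x_j$. By induction we have a solver of accuracy $M^{-3}$ for $D_N=B-\ii$. Group the indices $Mj+l$ of an $MN$-tuple according to $l\in\{0,\dots,M-1\}$. Up to a scalar factor $M$, the equation for $D_{MN}$ becomes the $M$ equations
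\begin{equation}\label{eq:shifted}
\Big(B-\frac{l+\ii}M\Big)x_l=b_l,\qquad0\le l<M,
\end{equation}
in which $x_l$ and $b_l$ are $N$-tuples.

\emph{Step 2: one right-hand side and many shifts.} Let $1\le h\le M$ and $\bar t=\lceil5h\ln M\rceil$. We claim that, given $y$, a total of $\bar t$ solver calls yields vectors $x(z)$ with
\begin{equation}\label{eq:multi}
\|(B-z)x(z)-y\|_*\le12M^{-2}\|y\|
\end{equation}
for every $z$ with $0\le\operatorname{Re}z\le1$ and $1/h\le\operatorname{Im}z\le1$.

Put $y_0=y$. Let $u_t$ be the solver's output on $y_t$, and set $y_{t+1}=y_t+2\ii u_t$. Then
\[
(B-\ii)u_t=y_t+e_t,\qquad(B+\ii)u_t=y_{t+1}+e_t,\qquad\|e_t\|_*\le M^{-3}\|y_t\|_* .
\]
The vectors $(B\pm\ii)u_t$ have equal norms. Hence $\|y_{t+1}\|_*\le(1+2M^{-3})\|y_t\|_*$, and $\|y_t\|_*\le2\|y\|$ for $t\le\bar t$. With $a=(z+\ii)/(2\ii)$ and $\zeta=(z-\ii)/(z+\ii)$, the two identities combine to
\[
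(B-z)u_t=a(y_t-\zeta y_{t+1})+e_t .
\]
Thus $x(z)=a^{-1}\sum_{t<\bar t}\zeta^tu_t$ satisfies
\[
(B-z)x(z)-y=-\zeta^{\bar t}y_{\bar t}+a^{-1}\sum_{t<\bar t}\zeta^te_t .
\]
Here $|a|\ge1/2$ and $1-|\zeta|^2=4\operatorname{Im}z/|z+\ii|^2\ge4/(5h)$, so $1-|\zeta|\ge2/(5h)$. In $\|\cdot\|_*$, the right side is at most $(2M^{-2}+10hM^{-3})\|y\|$. This proves \eqref{eq:multi}.

\emph{Step 3: many right-hand sides.} For $0\le s\le k$, put
\[
z_{l,s}=l/M+\ii2^{-s},\qquad R_{l,s}=(B-z_{l,s})^{-1},\qquad R_{l,-1}=0 .
\]
The solution of \eqref{eq:shifted} is $R_{l,k}b_l$. Write $l\sim_sl'$ if $l\equiv l'\pmod{M/2^s}$. Draw independent uniform signs $\sigma_{l,s}$, and consider
\begin{equation}\label{eq:estimator}
x_l=\sum_{s=0}^k\sigma_{l,s}(R_{l,s}-R_{l,s-1})\,y_{l,s},\qquad
y_{l,s}=\sum_{l'\sim_sl}\sigma_{l',s}b_{l'} .
\end{equation}
The operators $F_{l,s}=(B-z_{l,k})(R_{l,s}-R_{l,s-1})$ sum over $s$ to the identity, and the classes of $\sim_0$ are singletons. Therefore
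\[
(B-z_{l,k})x_l-b_l=\sum_{s=1}^k\ \sum_{l'\sim_sl,\ l'\ne l}\sigma_{l,s}\sigma_{l',s}F_{l,s}b_{l'} .
\]
At an eigenvalue $u$ of $B$ and for $s\ge1$,
\[
|F_{l,s}(u)|^2=\frac{4^{-s}|u-z_{l,k}|^2}{|u-z_{l,s}|^2\,|u-z_{l,s-1}|^2}\le\frac1{1+4^s(u-l/M)^2}.
\]
Within a class of $\sim_s$ the numbers $l/M$ are spaced $2^{-s}$ apart. By \eqref{eq:five}, the sum of $F_{l,s}^*F_{l,s}$ over a class is thus at most $5I$. For fixed $l$, the sign products in the residual are orthonormal random variables. Consequently
\[
\E\sum_l\|(B-z_{l,k})x_l-b_l\|^2\le5k\|b\|^2 .
\]
The average of $80k$ independent copies of \eqref{eq:estimator} therefore has accuracy $1/4$.

We evaluate \eqref{eq:estimator} approximately by Step 2 with $h=2^s$. For each $s$ there are only $M/2^s$ different vectors $y_{l,s}$, so all copies together take $\mathcal O(Mk^3)$ solver calls. We have $\|(B-z_{l,k})R_{l,s}\|\le1$ and $\|y_{l,s}\|_*\le\|b\|$. By \eqref{eq:multi}, the approximation changes the residual of each of the $M$ equations by at most $24(k+1)M^{-2}\|b\|$ in $\|\cdot\|_*$. The total change is at most $24(k+1)M^{-3/2}\|b\|\le\|b\|/4$. We obtain accuracy $1/2$ for $D_{MN}$, and Step 1 improves it to $M^{-3}$.

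\emph{Cost.} Let $S_N$ be the number of rough products used. With absolute implied constants, $S_1=\mathcal O(k)$ and $S_{MN}=\mathcal O(k^4M(S_N+N))$. Since $k^4=o(M^\tau)$, induction gives $S_N\le M^\tau N^{1+\tau}$ for large $M$.
\end{proof}

\subsection{Splitting a Vector into Approximate Eigenvectors}

\begin{lemma}\label{lem:split}
Given $y\in\mathbb C^n$, one can compute with at most $4M^\tau N^{1+\tau}$ rough products an $N$-tuple $x$ such that
\[
\Big\|y-\sum_jx_j\Big\|_*\le0.95\|y\|,\qquad\|D_Nx\|_*\le\|y\| .
\]
\end{lemma}

\begin{proof}
Such a procedure can be applied $s$ times, each time to the current remainder. The sum $x$ of the resulting tuples satisfies
\begin{equation}\label{eq:repeat}
\Big\|y-\sum_jx_j\Big\|_*\le0.95^s\|y\|,\qquad\|D_Nx\|_*\le20\|y\| .
\end{equation}

For $N=1$ take $x_0=y/2$. To pass from $N$ to $MN$, assume $\|y\|=1$ and obtain $x$ from \eqref{eq:repeat} with $s=100$. Then $\bar y=\sum_jx_j$ satisfies $\|\bar y-y\|_*\le0.01$. Write $D=D_{MN}$, and let $x^\circ$ be the $MN$-tuple with entries $x^\circ_\nu=P_{MN,\nu}\bar y/5$. By \eqref{eq:frame},
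\[
\Big\|\bar y-\sum_\nu x_\nu^\circ\Big\|\le0.9\|\bar y\|,\qquad\|Dx^\circ\|\le\|\bar y\|/\sqrt5 .
\]
It suffices to compute $x'$ with $\|D(x'-x^\circ)\|_*\le0.01$. Indeed, the two required bounds then follow from \eqref{eq:frame}, since $0.01+0.9\cdot1.01+0.01\sqrt5<0.95$ and $1.01/\sqrt5+0.01<1$.

\emph{Localization.} For an integer $L$, put $y_j=\sum_{|j'-j|\le L}x_{j'}$. For $\nu=Mj+l$ with $0\le l<M$, put $b_\nu=y_j/5$ and $\tilde x_\nu=P_{MN,\nu}b_\nu$. We have
\[
\sum_{l=0}^{M-1}\frac1{1+(Mu-l)^2}\le\frac{25}{1+u^2}\qquad(u\in\R).
\]
For $|u|\le2$ this follows from \eqref{eq:five}, and for $|u|>2$ from $|Mu-l|\ge M|u|/2$. Hence $\sum_lP_{MN,Mj+l}\preceq25P_{N,j}$. Cauchy--Schwarz in an eigenbasis of $A$ now gives
\begin{align*}
\|D(\tilde x-x^\circ)\|^2
&\le\sum_j\Big\|P_{N,j}^{1/2}\sum_{|j'-j|>L}x_{j'}\Big\|^2\\
&\le\|D_Nx\|^2\,\sup_{u\in\R}\sum_{|j-j'|>L}\frac1{(1+(u-j)^2)(1+(u-j')^2)} .
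\end{align*}
In each term, one of $j,j'$ is more than $L/2$ away from $u$, so the supremum is $\mathcal O(1/L)$. Fix an absolute constant $L$ for which $\|D(\tilde x-x^\circ)\|_*\le0.005$.

\emph{Computation.} The tuple $b$ is known, and $\|b\|_*\le\sqrt M(2L+1)\|x\|_*=\mathcal O(\sqrt M)$. Moreover $D\tilde x=(D^*)^{-1}b$. Since $A$ is real, complex conjugation turns the solver of Lemma~\ref{lem:solve} into a solver for $D^*$. Solve $D^*w=b$ and then $Dx'=w$. As $\|(D^*)^{-1}\|\le1$,
\[
\|D(x'-\tilde x)\|_*\le\|Dx'-w\|_*+\|w-(D^*)^{-1}b\|_*\le3M^{-3}\|b\|_*\le0.005
\]
for large $M$.

The cost $Z_N$ satisfies $Z_1=0$ and $Z_{MN}\le100Z_N+2M^\tau(MN)^{1+\tau}$. For $M\ge200$ this gives the stated bound.
\end{proof}

\begin{corollary}[Accurate Products]\label{cor:product}
For every $\tau>0$ there is $\delta_0(\tau)>0$ such that the following holds for $\delta\le\delta_0(\tau)$ and every real $N\ge1$. Given $y\in\R^n$, one can compute with $\mathcal O_\tau(N^{1+\tau})$ rough products a vector $w\in\R^n$ satisfying
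\begin{equation}\label{eq:accurate}
\|w-Ay\|_*\le21\,\delta N^{-1/2}\|y\| .
\end{equation}
\end{corollary}

\begin{proof}
We may assume $\tau<1$. Use the two lemmas with $\tau/2$, and round $N$ up to a power of $M$. Apply \eqref{eq:repeat} with $s=\mathcal O(\log2N)$, so that $y=\sum_jx_j+y'$ with $\|y'\|_*\le N^{-1/2}\|y\|$. Let $w$ be the real part of $\sum_j\widehat{Ax_j}+\widehat{Ay'}$. By \eqref{eq:rough},
\[
\|w-Ay\|\le\frac\delta N\sum_j\|(D_Nx)_j\|+\delta\|y'\|\le\delta N^{-1/2}\|D_Nx\|+\delta\|y'\| .
\]
Taking $\|\cdot\|_*$ proves \eqref{eq:accurate}.
\end{proof}

\subsection{Convergence Analysis}

The remaining error may still point along the optimal channel. Algorithm~\ref{alg} uses exact values to replace it by unbiased noise that is spread over all directions. By polarization, each number $\xi^\top Ay$ costs two value calls.

\begin{algorithm}[htbp]
\caption{Corrected Power Iteration}\label{alg}
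\begin{algorithmic}[1]
\STATE {\bf Input:} resolution $N$, number of probes $r$, number of iterations $\bar t$
\STATE Draw $y_0\sim N(0,I_n)$
\FOR{$t=0,\dots,\bar t-1$}
\STATE Compute $w_t$ satisfying \eqref{eq:accurate} for $y=y_t$
\STATE Draw independent $\xi_1,\dots,\xi_r\sim N(0,I_n)$ and obtain each $\xi_i^\top Ay_t$
\STATE $y_{t+1}\leftarrow w_t+\frac1r\sum_{i=1}^r(\xi_i^\top Ay_t-\xi_i^\top w_t)\,\xi_i$
\ENDFOR
\STATE {\bf Output:} $\widehat T=y_{\bar t}^\top/\|y_{\bar t}\|$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Suppose $p=1$ and Assumptions~\ref{as:cov} and~\ref{as:oracle} hold, and fix $\varepsilon\in(0,1)$. With suitable $r$ and $\bar t$, Algorithm~\ref{alg} achieves
\[
|\widehat TT_*^\top|^2\ge1-\varepsilon\qquad\text{and}\qquad J(\widehat T)\ge J(T_*)-2\Lambda\varepsilon
\]
with probability at least $0.9$, within either of the following budgets.
\begin{itemize}
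\item[(i)] For every $\delta\in[0,1)$: $K=\mathcal O(\log n)$ and $V=\mathcal O((1+\delta^2n)\log n)$.
\item[(ii)] For $\tau>0$, $\delta\le\delta_0(\tau)$ and any $N\ge1$:
\[
K=\mathcal O(N^{1+\tau}\log n),\qquad V=\mathcal O\big((N^{1+\tau}+\delta^2n/N)\log n\big).
\]
\end{itemize}
The implied constants depend only on $\beta/\Lambda$, $\varepsilon$ and, in (ii), $\tau$.
\end{theorem}

\begin{proof}
In (ii), line 4 is implemented by Corollary~\ref{cor:product}. In (i), take $N=1$; a single rough product then satisfies \eqref{eq:accurate}.

Let $v=T_*^\top$, let $\lambda_*\in[1/2,1]$ be its eigenvalue for $A$, and let $\theta=\beta/\Lambda<1$. The other eigenvalues lie in $[0,\theta\lambda_*]$. For a small constant $\kappa\in(0,\theta-\theta^2]$, set
\[
r=1+\Big\lceil\frac{8\cdot21^2\,\delta^2n}{\kappa N}\Big\rceil,\qquad
\bar t=\Big\lceil\frac{\ln(n/\kappa)}{\ln(1/\theta)}\Big\rceil .
\]
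These choices give the stated budgets.

For fixed $e$ and $\xi\sim N(0,I)$, the vector $\xi\xi^\top e$ has mean $e$ and covariance $\|e\|^2I+ee^\top\preceq2\|e\|^2I$. Apply this with $e=Ay_t-w_t$, which is fixed before the probes are drawn. For $u_t=\lambda_*^{-t}y_t$ we obtain
\[
u_{t+1}=\lambda_*^{-1}Au_t+\zeta_t,\qquad
\E[\zeta_t\mid\mathcal F_t]=0,\qquad
\E[\zeta_t\zeta_t^\top\mid\mathcal F_t]\preceq\frac\kappa n\|u_t\|^2I,
\]
where $\mathcal F_t$ is the history before iteration $t$. In particular, $a_t=v^\top u_t$ is a martingale. Put $X_t=\E a_t^2$ and $Y_t=\E\|u_t-a_tv\|^2$. Then $X_0=1$, $Y_0\le n$, and
\[
X_{t+1}\le X_t+\frac\kappa n(X_t+Y_t),\qquad
Y_{t+1}\le\theta^2Y_t+\kappa(X_t+Y_t)\le\theta Y_t+\kappa X_t .
\]
Let $t\le\bar t$, and suppose that $X_s\le2$ for all $s<t$. Then
\[
Y_t\le\theta^tn+\frac{2\kappa}{1-\theta},\qquad
X_t-1\le\frac\kappa n\Big(\frac n{1-\theta}+4\bar t\Big)=\mathcal O_\theta\big(\kappa\ln(1/\kappa)\big).
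\]
For small $\kappa$ this gives $X_t\le2$, so by induction both bounds hold up to time $\bar t$. Thus $Y_{\bar t}$ and $\E(a_{\bar t}-a_0)^2=X_{\bar t}-1$ tend to zero with $\kappa$, uniformly in $n$.

Since $a_0$ is standard normal, $|a_0|\ge0.05$ with probability at least $0.96$. By Markov's inequality we can choose $\kappa$ so that, with probability at least $0.9$, both $|a_{\bar t}|\ge0.04$ and $\|u_{\bar t}-a_{\bar t}v\|^2\le0.04^2\varepsilon$. Then $|\widehat Tv|^2\ge1-\varepsilon$. The Rayleigh quotient of $\Sigma$ at the output is within $2\Lambda\varepsilon$ of its maximum. Since $\phi$ is $1$-Lipschitz, the bound on $J$ follows.
\end{proof}

\begin{corollary}\label{cor:law}
Under Assumptions~\ref{as:cov} and~\ref{as:oracle} with $p=1$, let $Q(n,\delta)$ be the least total number of calls that guarantees $|\widehat TT_*^\top|^2\ge0.9$ with probability at least $0.9$. Then
\begin{align*}
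Q(n,\delta)&=\Omega(\delta\sqrt n)&&\text{for all }\delta\in(0,1),\\
Q(n,\delta)&=\mathcal O_\tau\big((1+\delta\sqrt n)^{1+\tau}\log n\big)&&\text{for all }\tau>0\text{ and }\delta\le\delta_0(\tau).
\end{align*}
Moreover, $Q(n,\delta_n)$ is bounded by a power of $\log n$ if and only if $\delta_n\sqrt n$ is.
\end{corollary}

\begin{proof}
At least one call is needed, since $T_*$ can be any line. For the lower bound, apply Theorem~\ref{th:lower} with $\varepsilon=1/2$ and $K=V=Q(n,\delta)$. For the upper bound, take $N=1+\delta\sqrt n$ in Theorem~\ref{th:upper}(ii). The last statement follows from the lower bound and Theorem~\ref{th:upper}(i).
\end{proof}

For $1\le N\le\delta\sqrt n$, Theorem~\ref{th:upper}(ii) gives $K(K+V)=\mathcal O(N^{2\tau}\delta^2n\log^2n)$. So for one channel and small $\delta$, the trade-off \eqref{eq:budget} is nearly attained along its whole length.

\section{Conclusion}

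A relative gradient error changes only the constant in the stationarity rate of RiGD, but it changes how the cost of finding the optimal channels depends on the dimension. Even for well-conditioned Gaussian classes with a constant gap, and even with exact objective values, every algorithm needs $\Omega(\delta\sqrt{n/p})$ calls in the worst case. For one channel, the bound is attained up to a logarithm and a loss in the exponent that vanishes as $\delta\to0$.

The errors in our construction are adversarial. The result therefore does not conflict with the experiments in \cite{TKJ}. It shows that a guarantee of fast convergence to good channels must use more about the errors than their relative size. The matching algorithm has large constants and a small threshold $\delta_0$, and is meant to establish sharpness. We have not determined the exact exponent of $n$ at a fixed $\delta$, or the optimal dependence on $p$.

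\begin{thebibliography}{99}

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{FOCS}, 2023.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland, 2001.

\bibitem{FG} A.~Frommer and U.~Gl\"assner. Restarted GMRES for shifted linear systems. \emph{SIAM J. Sci. Comput.}, 19, 1998.

\bibitem{FK} K.~Fukunaga and W.~L.~G. Koontz. Application of the Karhunen--Lo\`eve expansion to feature selection and ordering. \emph{IEEE Trans. Comput.}, C-19, 1970.

\bibitem{HCH} E.~Haber, M.~Chung and F.~Herrmann. An effective method for parameter estimation with PDE constraints with multiple right-hand sides. \emph{SIAM J. Optim.}, 22, 2012.

\bibitem{SEGA} F.~Hanzely, K.~Mishchenko and P.~Richt\'arik. SEGA: Variance reduction via gradient sketching. In \emph{NeurIPS}, 2018.

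\bibitem{HP} M.~Hardt and E.~Price. The noisy power method: A meta algorithm with applications. In \emph{NeurIPS}, 2014.

\bibitem{KN} A.~V. Knyazev and K.~Neymeyr. A geometric theory for preconditioned inverse iteration III: A short and sharp convergence estimate for generalized eigenvalue problems. \emph{Linear Algebra Appl.}, 358, 2003.

\bibitem{KW} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.

\bibitem{KC} M.~K. Kupinski and E.~Clarkson. Method for optimizing channelized quadratic observers for binary classification of large-dimensional image datasets. \emph{J. Opt. Soc. Am. A}, 32, 2015.

\bibitem{SB} A.~Shyam and B.~Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.

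\bibitem{TKJ} U.~Talwar, M.~K. Kupinski and A.~Jalilzadeh. Riemannian inexact gradient descent for quadratic discrimination. arXiv:2507.04670, 2025.

\bibitem{VG} A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

\end{thebibliography}

\end{document}
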